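# A Near-Tight Approximation–Estimation–Memory Tradeoff for Projected Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected two-time-scale stochastic approximation saves memory by working in subspaces, and pays with an error floor. We determine what it costs to lower this floor in policy evaluation. We consider $T$ i.i.d. transitions from a known, nearly uniform distribution on $S$ states, $r\ll S$ features of bounded leverage, and a bound on distribution shift that makes the Bellman operator a $\sqrt q$-contraction. For every fixed approximation factor $\Gamma>1$, we find the minimax statistical error of one-pass algorithms with $M\gtrsim r\log(ST)$ bits, up to logarithmic factors. If $\Gamma\ge 1/(1-q)$, the factor of the projected fixed point, this error is $\min\{1,r/T\}$. Otherwise it is

$$\min\Big\{1,\ \frac rT\cdot\frac{S}{\min\{M,S,T\}}\cdot\max\Big\{1,\frac ST\Big\}^{k-2}\Big\},$$

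where $k$ is the least positive integer with $1/(1-q^k)\le\Gamma$. The lower bound requires the uniformity and leverage constants to be large enough. In particular, an algorithm with $\widetilde O(r)$ bits that improves on the factor of the projected fixed point has worst-case statistical error $\widetilde\Omega(S/T)$ for all $T\ge S$, as if the dimension had not been reduced.

## I. Introduction

Two-time-scale stochastic approximation (TTSA) solves coupled equations from a stream of noisy samples by running a fast and a slow recursion together [1]. Gradient temporal-difference (GTD) learning for policy evaluation is a standard example [2]. When the number of states $S$ is too large for a value vector to be stored, both recursions are confined to subspaces.

Bai, Doan and Romberg [3] study this projected method with Polyak–Ruppert (PR) averaging. For GTD, their bound on the slow variable has the form

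$$\mathbb E\|\bar y_T-y^*\|^2\le \Gamma\,\epsilon_y^2+\frac{L_y}{T},\tag{1}$$

where $\epsilon_y$ is the distance from the solution to the subspace. They treat the first term as irreducible, and they identify the balance between the two terms as the key to choosing subspaces.

The floor is indeed irreducible for that algorithm. However, a method that stores the whole model has factor $\Gamma=1$ as $T\to\infty$ [4], [5]. Any obstruction to a smaller factor in the long run must therefore come from computational limits, such as the memory limit that motivated the projection. We ask which pairs $(\Gamma,L_y)$ a given amount of memory permits.

**Main Contributions.** We answer this question up to logarithmic factors, in the worst case, for policy evaluation with i.i.d. transitions. We assume a known and nearly uniform sampling distribution, features of bounded leverage, and bounded distribution shift.

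(i) We prove a **lower bound for all one-pass algorithms** with output in the subspace. At the factor of the projected fixed point, $L_y$ is about the subspace dimension $r$. At any fixed smaller factor it is at least about $rS/\min\{M,S\}$, for every $T\ge S$.

(ii) We give a **matching algorithm** for $M\gtrsim r\log(ST)$. Its fast variable is a table of paths stitched from independent transitions, and its slow variable is PR averaged. For $T\gtrsim S\log S$, a variant reaches factor one at the cost in (i).

(iii) We determine the **joint tradeoff for $T<S$**. The factor $1/(1-q^k)$, $k\ge2$, becomes attainable when $\min\{M,T\}(T/S)^{k-1}$ exceeds $r$, up to logarithms.

The main tool is a bound on the Fisher information that a small memory can collect about a parameter that is visible only through $k$ related samples (Proposition 1).

### A. Related Work

**Approximation factors.** The classical bound for the projected fixed point goes back to Tsitsiklis and Van Roy [6]. The closest work to ours is that of Mou, Pananjady and Wainwright [4]. They show that the factor of projected stochastic approximation is optimal when the ambient dimension exceeds a multiple of $T^2$, and optimal up to constants in an intermediate polynomial regime. They ask whether the transition is sharp. Our hard instance builds on their idea of hiding a sign behind random labels. Their lower bounds place no limit on memory and need $T$ to be small relative to the dimension. Off-policy factors at infinite sample size are studied in [5], and statistical optimality for the projected solution in [7]. Trajectory data supply multi-step returns directly [8] and lie outside our model.

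**Inference with bounded memory.** Memory–sample lower bounds are known for parity learning [9], collision statistics and uniformity testing [10], [11], the needle problem [12], and the random-query model [13], [14]. We need a bound that is simultaneously sharp in the signal strength, the order of the correlation and the number of parameters, and that persists as $T\to\infty$. We know of no published bound of this kind. We use the observation of Barnes, Han and Özgür [15] that an $M$-bit message limits the trace of the Fisher information. Partitions of a stream into intervals of many lengths appear in [12]. Lemma 2 is an elementary relative of Marton's transport inequality [16].

**Stitching transitions.** Building paths from unrelated transitions is an established idea in reinforcement learning [17] and graph streaming [18]. Exponents of the form $1-1/k$ also arise in [19], [20].

## II. Projected Stochastic Approximation with Bounded Memory

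Consider a finite Markov reward process with transition matrix $P$, mean reward $\bar R$ and discount factor $\gamma\in(0,1)$. Its value function $V$ is the fixed point of $\mathcal Tf=\bar R+\gamma Pf$. We observe transitions $(s_t,R_t,s_t')$ with $s_t\sim\mu$. Norms $\|\cdot\|$, inner products and adjoints refer to $L^2(\mu)$, and $|\cdot|$ is the Euclidean norm.

Orthonormal features $\phi(s)\in\mathbb R^r$ span a subspace $\mathcal Y$. We identify $y\in\mathcal Y$ with its coordinates, so $y(s)=\phi(s)^\top y$, and we put $\epsilon_y=\|V-\Pi_{\mathcal Y}V\|$. With a fast subspace $\mathcal X$ of dimension $d$, projected GTD reads

$$\begin{aligned}x_{t+1}&=\Pi_{\mathcal X}\big[x_t+\alpha(\mathcal Ty_t-y_t-x_t+\text{noise})\big],\\ y_{t+1}&=\Pi_{\mathcal Y}\big[y_t+\beta((I-\gamma P)^*x_t+\text{noise})\big].\end{aligned}\tag{2}$$

The unconstrained root is $(0,V)$. The fast variable therefore has no approximation error, which explains the form of (1).

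An *$M$-bit algorithm* keeps a state $W_t\in\{0,1\}^M$. The state $W_t$ is an arbitrary measurable function of $t$, $W_{t-1}$ and the $t$-th sample. The output $\hat y\in\mathcal Y$ is a function of $W_T$. All these functions may depend on $\mu$, $\phi$ and a random seed, none of which count toward the memory.

**Main focus.** We study the smallest statistical error that is compatible with a factor $\Gamma$:

$$\mathcal R(\Gamma):=\sup_{\mu,\phi}\ \inf_{M\text{-bit algorithms}}\ \sup_{P,\ \text{rewards}}\Big\{\mathbb E\|\hat y-V\|^2-\Gamma\epsilon_y^2\Big\}.$$

The suprema range over the instances allowed by the assumptions below.

Our upper bound uses epochs with parameters $k$ and $m\le L$. Stage $0$ of an epoch reads $m$ samples and starts a path from each. Each of the stages $1,\dots,k-1$ reads $L$ new samples. A path that ends at $s$ when a stage begins is extended by the first sample of that stage that leaves $s$. If there is no such sample, the path is dropped. Extension has probability $\pi_s:=1-(1-\mu(s))^L$.

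For a path $s_0,R_0,s_1,R_1,\dots$, set $w_0=1$. Set $w_j=w_{j-1}/\pi_{s_j}$ if the path survives stage $j$, and $w_j=0$ otherwise. The epoch computes

$$\widehat G(y)=\frac1m\sum_{\text{paths}}\phi(s_0)\Big(\sum_{j=0}^{k-1}\gamma^jw_jR_j+\gamma^kw_{k-1}\,y(s_k)\Big).$$

Starting from $y_0=0$, we run $2J$ epochs and average the second half:

$$y_{e+1}=\widehat G_e(y_e),\qquad \bar y=\frac1J\sum_{e=J+1}^{2J}y_e.\tag{3}$$

### A. Technical Assumptions

Fix constants $B\ge1$ and $\rho\ge1$.

**Assumption 1.** There are at most $S$ states, and the known distribution $\mu$ satisfies $1/(BS)\le\mu(s)\le B/S$.

**Assumption 2.** $\mathbb E_\mu[\phi\phi^\top]=I_r$ and $|\phi(s)|^2\le Br$ for every $s$.

**Assumption 3.** $\mu P\le\rho\mu$ entrywise, and $q:=\rho\gamma^2<1$.

**Assumption 4.** The $T$ samples are i.i.d., and $|R_t|\le1$.

The on-policy case is $\rho=1$. By Jensen's inequality, Assumption 3 gives $\|\gamma Pf\|^2\le q\|f\|^2$.

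## III. Main Result

Define factors $\Gamma_k$ and effective sample sizes $n_k$ by

$$\Gamma_k:=\frac1{1-q^k},\qquad n_1:=T,\qquad n_k:=T\,\frac{\min\{M,S,T\}}{S}\,\min\Big\{1,\frac TS\Big\}^{k-2}\quad(k\ge2).$$

Here $\Gamma_1$ is the classical factor for the constrained solution of (2) with $\mathcal X=\mathcal Y$.

**Theorem 1.** *Let Assumptions 1–4 hold. Fix $\Gamma>1$, and let $k\ge 1$ be the least integer with $\Gamma_k\le\Gamma$. There are a constant $B_0$ depending only on $(\gamma,\rho,\Gamma)$ and positive constants $c,C,C_0$ depending only on $(\gamma,\rho,\Gamma,B)$ such that the following hold for all $r\ge1$, $S\ge C_0r$ and $T\ge1$.*

*(a) If $M\ge C_0\,r\log(ST)$, then*

$$\mathcal R(\Gamma)\le C\min\Big\{1,\ \frac{r\log^k(ST)}{n_k}\Big\}.$$

*(b) If $M\ge\log_2(T+1)$ and $B\ge B_0$, then*

$$\mathcal R(\Gamma)\ge c\min\Big\{1,\ \frac{r}{n_k\log^2S}\Big\}.$$

*(c) For $\Gamma=1$ and $T\ge C_0S\log S$, both statements hold with $k=2$.*

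Since $n_k\le TM/S$ for $k\ge2$, part (b) has the following consequence.

**Corollary 1.** *Let $1\le\Gamma<\Gamma_1$, $B\ge B_0$ and $S\ge C_0r$. Suppose that an algorithm stores $O(d+r)$ numbers of $b\ge\log_2(T+1)$ bits each. If it has error at most $\Gamma\epsilon_y^2+L_y/T$ on every instance satisfying Assumptions 1–4, then*

$$L_y\ge c\min\Big\{T,\ \frac{r}{d+r}\cdot\frac{S}{b\log^2S}\Big\}.$$

**Remark 1.** The corollary covers finite-precision versions of (2) with any step sizes, averaging rule or nonlinear correction. If $d$ is comparable to $r$, a fixed improvement of the factor costs $L_y\approx S$, up to the precision and logarithms. To improve the factor and keep $L_y\approx r$, the fast variable needs nearly the ambient dimension. In this worst-case sense, the floor in [3] is irreducible for every low-dimensional method.

**Remark 2.** For $T\gtrsim S\log S$, all fixed factors in $[1,\Gamma_1)$ have the same cost up to logarithms. For $T<S$, each step from $\Gamma_k$ to $\Gamma_{k+1}$, $k\ge2$, divides the effective sample size by a further $S/T$. We do not track the dependence of the constants on $\gamma$ and $\Gamma$, and we do not determine $\mathcal R(1)$ for $T\ll S\log S$.

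## IV. Numerical Illustration

This section evaluates Theorem 1 and involves no simulation. Let $T\asymp S^{\mathsf t}$, $M\asymp S^{\mathsf m}$ and $r\asymp S^{\mathsf r}$, with $0\le\mathsf r<\mathsf t<1$ and $\mathsf r<\mathsf m$. Suppose that

$$\mathsf k:=\frac{\min\{\mathsf m,\mathsf t\}-\mathsf r}{1-\mathsf t}$$

is not an integer. Then $r/n_k$ tends to zero polynomially for $k\le\lceil\mathsf k\rceil$ and grows polynomially for larger $k$. Hence the smallest factor whose statistical error vanishes for every fixed $B$ is exactly $\Gamma_{\lceil\mathsf k\rceil}$.

For $\gamma=0.9$, $\rho=1$, $\mathsf t=0.85$ and $\mathsf r=0.2$, the values are as follows.

| Memory $M$ | $S^{0.3}$ | $S^{0.4}$ | $S^{0.6}$ | $S^{0.7}$ | unlimited |
|---|---|---|---|---|---|
| Path length $\lceil\mathsf k\rceil$ | 1 | 2 | 3 | 4 | 5 |
| Optimal factor | 5.26 | 2.91 | 2.13 | 1.76 | 1.54 |

The sample size and the subspace dimension are the same in every column, so the differences are due to memory alone.

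## APPENDIX

## V. Proof of Theorem 1

Part 1 proves the upper bounds. Part 2 bounds the Fisher information in an auxiliary streaming problem, and Part 3 embeds that problem in policy evaluation. The constants $c,C$ may change from line to line.

**Step 0: The $k$-step projected solution.** The affine map $G(y):=\Pi_{\mathcal Y}\mathcal T^ky$ has linear part $H$ with $\|H\|^2\le q^k$. Let $y_p$ be its fixed point. Since $y_p-\Pi_{\mathcal Y}V=\Pi_{\mathcal Y}(\gamma P)^k(y_p-V)$, Pythagoras' theorem gives $\|y_p-V\|^2\le\epsilon_y^2+q^k\|y_p-V\|^2$. Together with $\|V\|\le1/(1-\gamma)$, this yields

$$\|y_p-V\|^2\le\Gamma_k\epsilon_y^2,\qquad \|y_p\|\le C.\tag{4}$$

### Part 1: Upper bounds

**1. One epoch.** Fix $y$ and put $f_0=y$. For $1\le j<k$, define

$$f_j(s)=\pi_s^{-1}\big(R+\gamma f_{j-1}(s')\big),$$

where $(s,R,s')$ is the first sample leaving $s$ in stage $k-j$. Put $f_j(s)=0$ if there is no such sample. Then $\mathbb E[f_j\mid f_0,\dots,f_{j-1}]=\mathcal Tf_{j-1}$. Moreover, $\widehat G(y)$ is the average of $\phi(s_0)(R_0+\gamma f_{k-1}(s_1))$ over the samples of stage $0$. Hence $\mathbb E\widehat G(y)=G(y)$.

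**Lemma 1.** *Let $m\le S$, $L=O(S)$ and $\phi^{(n)}:=(\gamma P^*)^n\phi$. With $C$ independent of $k$,*

$$\mathbb E|\widehat G(y)-G(y)|^2\le\frac{Cr}{m}\big(1+\mathbb E\|f_{k-1}\|^2\big)+\frac CS\sum_{j=1}^{k-1}\sum_s\mu(s)\,|\phi^{(k-j)}(s)|^2\,\mathbb Ef_j(s)^2.$$

*Proof.* Given $f_{k-1}$, the $m$ terms of $\widehat G(y)$ are i.i.d. Assumptions 2–4 bound the expected conditional variance by the first term. The conditional mean minus $G(y)$ is the sum of the martingale differences $\langle\phi^{(k-j)},f_j-\mathcal Tf_{j-1}\rangle$.

Condition on $f_{j-1}$ and write $\bar f=\mathcal Tf_{j-1}$. For $s\ne\tilde s$, the indicators that the stage contains a sample leaving $s$ and a sample leaving $\tilde s$ have covariance

$$(1-\mu(s)-\mu(\tilde s))^L-(1-\mu(s))^L(1-\mu(\tilde s))^L.$$

Its absolute value is at most $L\mu(s)\mu(\tilde s)$. Since $cL\mu(s)\le\pi_s\le L\mu(s)$,

$$|\operatorname{Cov}(f_j(s),f_j(\tilde s))|\le\frac CL|\bar f(s)\bar f(\tilde s)|,\qquad \frac{\bar f(s)^2}{L}\le\mu(s)\,\mathbb Ef_j(s)^2.$$

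By Cauchy–Schwarz and Assumption 1, every function $\psi$ therefore satisfies

$$\operatorname{Var}\langle\psi,f_j\rangle\le \frac CS\sum_s\mu(s)\psi(s)^2\,\mathbb Ef_j(s)^2.$$

Apply this to each coordinate of $\phi^{(k-j)}$ and sum. ∎

For fixed $k$ and $m\le L\le S$, Assumption 3 gives $|\phi^{(n)}(s)|^2\le\rho^{2n}Br$. Induction on $j$ gives $\mathbb E\|f_j\|^2\le C(S/L)^j(1+\|y\|^2)$. Thus

$$\mathbb E|\widehat G(y)-G(y)|^2\le v\,(1+\|y\|^2),\qquad v:=C\,\frac rm\Big(\frac SL\Big)^{k-1}.\tag{5}$$

**2. The slow recursion.** Write $y_{e+1}-y_p=H(y_e-y_p)+\psi_e$, where the $\psi_e$ are martingale differences. Suppose that $v\le(1-q)/4$. Then

$$\mathbb E\|y_{e+1}-y_p\|^2\le(q+2v)\,\mathbb E\|y_e-y_p\|^2+Cv.$$

So the iterates have bounded second moments, and $\mathbb E|\psi_e|^2\le Cv$.

Unrolling the recursion writes $\bar y-y_p$ as a deterministic vector of norm at most $Cq^{J/2}$ plus a combination of the $\psi_e$. The coefficients are deterministic matrices of norm at most $C/J$. Let $J_0:=\max\{1,\lceil2\log T/\log(1/q)\rceil\}$. For $J\ge J_0$, expanding the square and using (4) gives

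$$\mathbb E\|\bar y-V\|^2\le\Gamma_k\epsilon_y^2+\frac CT+\frac{Cv}{J}.\tag{6}$$

**3. Memory.** Put $\ell:=\log(ST)$. Each path stores its at most $k+1$ states, and each reward is added to the accumulator for $\widehat G$ on arrival. After every addition, round the accumulator without bias to multiples of $1/(ST)$. This changes only the constant in (5).

Stop and output $0$ if some $\|y_e\|$ exceeds $T^2$. By Markov's inequality and a union bound, this adds at most $C/T$ to (6). Every stored number now takes $O(\ell)$ bits, so the memory is at most $C_1(r+m)\ell$ bits for a constant $C_1$. For $k=1$ no paths are stored, and $C_1r\ell$ bits suffice.

**4. Proof of (a).** The output $0$ always has bounded error. Choose

$$L=\min\Big\{S,\Big\lfloor\frac{T}{2kJ_0}\Big\rfloor\Big\},\qquad J=\Big\lfloor\frac T{2kL}\Big\rfloor,\qquad m=\min\Big\{L,\Big\lfloor\frac M{2C_1\ell}\Big\rfloor\Big\},$$

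except that $m=L$ when $k=1$. If $L=0$, then $T\le C$ and the output $0$ suffices. Otherwise $L\ge c\min\{S,T\}/\ell$ and $m\ge c\min\{M,S,T\}/\ell$, so

$$v/J\le C\ell^{k-1}r/n_k.$$

If $v\le(1-q)/4$, then (6) proves (a). For large $C_0$, this is the case whenever $L=S$. In the remaining case $L<S$, so $J\le2J_0\le C\ell$. Then $\ell^kr/n_k\ge cv\ge c$, and the output $0$ again suffices.

**5. The upper bound in (c).** Use paths of length $k=\lceil\log T/\log(1/\gamma)\rceil$, and take

$$L=\Big\lceil S\max\Big\{1,B\log\tfrac1{1-\gamma}\Big\}\Big\rceil,$$

so that $\pi_s\ge\gamma$. Output the average of $\widehat G(0)$ over $\lfloor T/(kL)\rfloor\ge1$ epochs.

The numbers $\theta_j=\max_s(\mathbb Ef_j(s)^2)^{1/2}$ satisfy $\theta_j\le\gamma^{-1/2}(1+\gamma\theta_{j-1})$, so they are bounded uniformly in $j$. Also, $\mathbb E_\mu|\phi^{(n)}|^2\le rq^n$. Lemma 1 gives variance at most $Cr/m$ per epoch, uniformly in $k$. The bias is $\|G(0)-\Pi_{\mathcal Y}V\|\le\gamma^k/(1-\gamma)\le C/T$.

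A path now stores only its two end states and the number $\gamma^jw_j\le1$. Rounding all numbers to $O(\ell)$ bits changes the output by at most $1/T$. We may thus take $m\asymp\min\{S,M/\ell\}$. By Pythagoras' theorem, the error is at most

$$\epsilon_y^2+\frac{CrkS}{mT}\le\epsilon_y^2+\frac{Cr\ell^2}{n_2}.$$

### Part 2: Fisher information of a bounded memory

**The phase problem.** Fix $h\ge1$ and $0<\theta\le1/2$. There are $N$ rows, and row $i$ belongs to a known group $g(i)\in\{1,\dots,r\}$. The parameter is a vector of angles $\omega=(\omega_1,\dots,\omega_r)$. Each row has hidden angles $a_{i1},\dots,a_{ih}$. All hidden angles are independent and uniform on the circle.

A sample shows a uniform row $i$, a *type* $j\ge 0$ and an angle $\eta$ called its *mark*. These three are independent and have fixed laws. If $1\le j\le h$, the sample also shows $a_{ij}$. If $j=0$, it shows a fresh sign $Y\in\{\pm1\}$ with mean $\theta\cos\varphi$, where

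$$\varphi=\eta-(a_{i1}+\dots+a_{ih})+\omega_{g(i)}.$$

Other types show nothing more.

Let $P_\omega$ be the law of the final state of a deterministic $M$-bit algorithm after $T$ samples, with the hidden angles averaged out. Its support does not depend on $\omega$. Define

$$\mathsf F_g(\omega):=\sum_w\frac{(\partial_{\omega_g}P_\omega(w))^2}{P_\omega(w)}.$$

**Proposition 1.** *If $M\ge\log_2(T+1)$, then for every $\omega$,*

$$\sum_{g=1}^r\mathsf F_g(\omega)\le C_h\,\theta^2\,\frac TN\,\min\Big\{1,\frac TN\Big\}^{h-1}\min\big\{M\log^2(2N),\,N,\,T\big\}.$$

We use three standard facts.

- The Hellinger distance $\mathsf H$, given by $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, is a metric. Its square is jointly convex, obeys data processing, and is at most the Kullback–Leibler divergence.
- If the $Z_i$ are independent and $W$ takes at most $2^M$ values, then
$$\sum_iI(Z_i;W)\le M.\tag{7}$$
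- A Poisson process $\mathcal P$ of intensity $\Lambda$ satisfies Mecke's formula $\mathbb E\sum_{e\in\mathcal P}f(e,\mathcal P)=\int\mathbb Ef(e,\mathcal P\cup\{e\})\,\Lambda(de)$ for $f\ge0$. The analogous identity holds for pairs of distinct points [21, Ch. 4].

The first lemma controls a sparse sign vector whose law may be far from a product.

**Lemma 2.** *Let $\nu$ be the symmetric law on $\{0,\pm1\}$ with $\nu(\{\pm1\})=\sigma$. For any random $u\in\{0,\pm1\}^n$, put $\kappa=\sum_i\mathbb E\,\mathsf H^2(\operatorname{Law}(u_i\mid u_{<i}),\nu)$. Every fixed matrix $0\preceq\Sigma\preceq2I$ satisfies*

$$\mathbb E[u^\top\Sigma u]\le4\sigma\operatorname{tr}\Sigma+24\kappa.$$

*Proof.* Let $\mathsf H_i$ be the $i$-th distance in $\kappa$, and let $\bar u_i=\mathbb E[u_i\mid u_{<i}]$. Then

$$\bar u_i^2\le4\mathsf H_i^2,\qquad \mathbb E[u_i^2\mid u_{<i}]\le(\sqrt\sigma+\mathsf H_i)^2\le2\sigma+2\mathsf H_i^2.$$

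The variables $u_i-\bar u_i$ are orthogonal. Hence $\mathbb E[u^\top\Sigma u]\le2\sum_i\Sigma_{ii}\mathbb Eu_i^2+4\mathbb E|\bar u|^2$, and the claim follows. ∎

The second lemma says that a streaming algorithm cannot concentrate its memory on the rare rows that are sampled repeatedly.

**Lemma 3.** *Let the rows deliver independent Poisson processes of observations on $[0,\tau)$, each of rate at most $1/N$, where $\lambda=\tau/N\le1$. Let $W_s$ be the state just before time $s$ of an $M$-bit algorithm that reads them. Its state may also change by fixed maps at fixed times.*

*Let $o_i^s$ be the observations of row $i$ before $s$, and let $N_i$ be its total number of observations. Write $D_i(o,s)$ for the squared Hellinger distance between the laws of $W_s$ given $o_i^s=o$ and given $o_i^s=\emptyset$. Then, for $t\le\tau$ and $j\ge1$,*

$$\sum_i\mathbb E\big[\mathbf 1\{N_i\ge j\}\,D_i(o_i^t,t)\big]\le C_jM\lambda^{j-1}.$$

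*Proof.* Let $\Lambda_i$ be the intensity of row $i$, and let $\tilde o$ be an independent copy of $o=o_i^s$. By the triangle inequality,

$$I(o;W_s)\ge\mathbb E\,\mathsf H^2\big(\operatorname{Law}(W_s\mid o),\operatorname{Law}(W_s)\big)\ge\tfrac14\,\mathbb E\,\mathsf H^2\big(\operatorname{Law}(W_s\mid o),\operatorname{Law}(W_s\mid o_i^s=\tilde o)\big).$$

Keep only the event that $o$ is a singleton and $\tilde o$ is empty. Since $\lambda\le1$, (7) yields, for every $s$,

$$\sum_i\int_{e\text{ before }s}D_i(\{e\},s)\,\Lambda_i(de)\le CM.\tag{8}$$

Now let $o$ consist of $e_1,\dots,e_n$ at times $s_1<\dots<s_n<s_{n+1}:=t$. Delete these observations one at a time, earliest first. The two runs compared at the $l$-th deletion see $\{e_l\}$ and $\emptyset$ from row $i$ before $s_{l+1}$. From then on they receive the same input, which is independent of the past. Data processing and the triangle inequality give

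$$D_i(o,t)\le n\sum_{l=1}^nD_i(\{e_l\},s_{l+1}).$$

Bound $n$ by $N_i$. Bound the term $l=n$ by a sum over all observations before $t$, and the other terms by a sum over all time-ordered pairs before $t$. Mecke's formula then bounds the $i$-th expectation in the lemma by

$$\begin{aligned}&\mathbb E\big[(N_i+1)\mathbf 1\{N_i+1\ge j\}\big]\int_{e\text{ before }t} D_i(\{e\},t)\,\Lambda_i(de)\\ &\quad+\mathbb E\big[(N_i+2)\mathbf 1\{N_i+2\ge j\}\big]\int_0^t\frac{ds}N\int_{e\text{ before }s}D_i(\{e\},s)\,\Lambda_i(de).\end{aligned}$$

The two prefactors are at most $C_j\lambda^{j-1}$ and $C_j\lambda^{\max\{j-2,0\}}$. Sum over $i$, and use (8) and $t/N\le\lambda$. ∎

We now prove Proposition 1 in five steps.

**1. Reduce to complete rows.** Let $\tau\in[T,2T)$ be a power of two. Let samples arrive at the times of a rate-one Poisson process on $[0,\tau)$. Give the algorithm a counter, and freeze it after $T$ samples. This at most doubles the memory, which we still call $M$.

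A Poisson variable with integer mean has that mean as a median. So the counter reaches $T$ with probability at least $1/2$, independently of the sample values. The Fisher information is therefore at least half of its original value, and it suffices to bound it in the new model. There the rows are independent, each with rate $1/N$.

Put

$$\lambda:=\min\{1,\tau/N\},\qquad\delta(l):=\min\{1,l/N\}\,\lambda^{h-1}.$$

A row has at least $h$ samples with probability at most $\lambda^h$. By Mecke's formula, it has at least $h$ samples, one of them in a given subinterval of length $l$, with probability at most $\delta(l)$.

Let $\Xi$ consist of all hidden angles and the times, rows, types and marks of all samples. For a sample of type $0$, set

$$\xi:=\frac{Y-\theta\cos\varphi}{1-\theta^2\cos^2\varphi}.$$

Given $\Xi$, these variables are independent and centered, with variance at most $4/3$. The contribution of the sample to the score for $\omega_{g(i)}$ is $-\theta\xi\sin\varphi$.

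Call a row *complete* if all of the types $1,\dots,h$ occur in it. An incomplete row has an unobserved uniform angle, so the law of its observations does not depend on $\omega$. Its score therefore has conditional mean zero given all observations.

Let $U\in\mathbb R^r$ have as its $g$-th coordinate the sum of $\xi\sin\varphi$ over the type-$0$ samples in complete rows of group $g$. With $W$ the final state, the trace of the Fisher information equals

$$\theta^2\,\mathbb E\big|\mathbb E[U\mid W]\big|^2.\tag{9}$$

Counting the terms of $U$ gives

$$\mathbb E|U|^2\le\tfrac43\tau\lambda^h.\tag{10}$$

**2. Sort the terms by time scale.** Let $A$ be a dyadic interval of length $l\in\{1,2,\dots,\tau/2\}$, with sibling $A'$. Let $\mathcal N$ be the set of rows sampled in $A$. Let $\mathcal C\subseteq\mathcal N$ be the set of rows that have exactly one sample in $A$, of type $0$. For $i\in\mathcal C$, write $\eta_i,\varphi_i,Y_i,\xi_i$ for the variables of that sample.

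For every row, set $b_i=1$ if its samples outside $A$ include all types $1,\dots,h$ and at least one sample in $A'$. Set $b_i=0$ otherwise. Then $\sigma:=\Pr(b_i=1)\le\delta(l)$. Define

$$(U_A)_g:=\sum_{i\in\mathcal C,\ g(i)=g}b_i\,\xi_i\sin\varphi_i.$$

Assign each term of $U$ to the largest dyadic interval in which it is the only sample of its row. This gives

$$U=U_0+\sum_l\sum_{|A|=l}U_A,$$

where $U_0$ collects the terms that share a unit interval with another sample of their row. We have $\mathbb E|U_0|^2\le\frac43\tau\delta(1)$.

Let $W^-$ and $W^+$ be the states at the two ends of $A$, and put $\widetilde U_A=\mathbb E[U_A\mid\Xi,W^-,W^+]$. Given $\Xi$, the signs in different intervals of length $l$ are independent. Fixing the states at all their endpoints imposes a separate condition on the signs of each interval. Thus $\widetilde U_A$ is also the conditional mean of $U_A$ given $\Xi$ and all these states, and the $\widetilde U_A$ are martingale differences. By Jensen's inequality,

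$$\mathbb E\Big|\mathbb E\Big[\sum_{|A|=l}U_A\ \Big|\ W\Big]\Big|^2\le\sum_{|A|=l}\mathbb E|\widetilde U_A|^2.\tag{11}$$

**3. Bound one interval.** For $i\in\mathcal C$, put

$$c_i=\cos\varphi_i,\qquad u_i=b_i\operatorname{sgn}(\sin\varphi_i).$$

Let $\mathcal G$ consist of the times, rows, types and marks in $A$, all hidden and observed data of the rows in $\mathcal N\setminus\mathcal C$, and $(c_i)_{i\in\mathcal C}$. The angle $\varphi_i$ is uniform given its mark, so the sign of its sine is independent of its cosine. Given $\mathcal G$, the $u_i$ are therefore i.i.d. with the law $\nu$ of Lemma 2.

Given $(\Xi,\mathcal G,W^-)$, the signs $(Y_i)_{i\in\mathcal C}$ are independent with means $\theta c_i$. The state $W^+$ is a function of these signs, and that function is determined by $(\mathcal G,W^-)$. Set

$$z_i:=\sqrt{1-c_i^2}\ \mathbb E[\xi_i\mid\mathcal G,W^-,W^+].$$

It follows that $z$ and $u$ are independent given $(\mathcal G,W^-)$, and that

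$$\mathbb E[(U_A)_g\mid\Xi,\mathcal G,W^-,W^+]=\sum_{i\in\mathcal C,\ g(i)=g}u_iz_i.$$

Let $\Sigma$ be the matrix $\mathbb E[zz^\top\mid\mathcal G,W^-]$ with the entries between different groups set to zero. Jensen's inequality gives $0\preceq\Sigma\preceq\frac43I$. Conditionally on $(\mathcal G,W^-)$, Pinsker's inequality and (7) give

$$\operatorname{tr}\Sigma\le\tfrac{32}9\sum_iI(Y_i;W^+)\le4M.$$

Lemma 2, applied under the same conditioning, now yields

$$\mathbb E|\widetilde U_A|^2\le\mathbb E[u^\top\Sigma u]\le16\,\delta(l)M+24\,\kappa_A,\tag{12}$$

where

$$\kappa_A:=\mathbb E\sum_{i\in\mathcal C}\mathsf H^2\big(\operatorname{Law}(u_i\mid\mathcal G,W^-,u_{<i}),\nu\big).$$

**4. Bound what the memory knows in advance.** We claim that

$$\kappa_A\le C\,\delta(l)M.\tag{13}$$

The chain rule gives $\kappa_A\le I(u;W^-\mid\mathcal G)\le M$. This proves (13) for $l\ge N$, so assume $l<N$.

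Give every row outside $\mathcal C$ an independent dummy mark $\eta_i$, so that $c_i$ and $u_i$ are defined for all rows. Let $\mathcal D_i$ consist of the set $\mathcal N\setminus\{i\}$ and all data of its rows. Put

$$\iota_i:=\mathsf H^2\big(\operatorname{Law}(u_i\mid W^-,\eta_i,c_i,\mathcal D_i),\nu\big).$$

The tuple $(u_i,W^-,\eta_i,c_i,\mathcal D_i)$ is independent of the times and types of row $i$ in $A$. On the event $i\in\mathcal C$, those times and types together with $(\eta_i,c_i,\mathcal D_i)$ determine $(\mathcal G,u_{<i})$. Also, $\Pr(i\in\mathcal C)\le(l/N)\Pr(i\notin\mathcal N)$. Convexity therefore gives

$$\kappa_A\le\sum_i\Pr(i\in\mathcal C)\,\mathbb E\iota_i\le\frac lN\,\mathbb E\sum_{i\notin\mathcal N}\iota_i.\tag{14}$$

For the rest of this step, condition on $\mathcal N$ and all data of its rows. This is exactly $\mathcal D_i$ for every $i\notin\mathcal N$. The remaining rows are independent and keep their original laws outside $A$. By (7),

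$$\sum_{i\notin\mathcal N}\mathbb E\iota_i\le\sum_{i\notin\mathcal N}I(u_i,\eta_i,c_i;W^-)\le M.$$

With (14), this proves (13) when $\lambda=1$.

Suppose that $\lambda<1$. Let $\mathcal K_u$ be the law of $W^-$ given $(\eta_i,c_i)$ and $u_i=u$. Let $u_i'\sim\nu$ be independent of everything else. The quantity $\mathbb E\iota_i$ is the mean squared Hellinger distance between the joint law of $(u_i,W^-)$ given $(\eta_i,c_i)$ and the product of its marginals. By convexity,

$$\mathbb E\iota_i\le\mathbb E\,\mathsf H^2(\mathcal K_{u_i},\mathcal K_{u_i'}).$$

This distance vanishes unless $u_i\ne u_i'$, which requires one of the two to be nonzero.

Let $t$ be the left end of $A$, and let $\mathcal L_i(o)$ be the law of $W^-$ given $o_i^t=o$. Row $i$ affects $W^-$ only through $o_i^t$, so each $\mathcal K_u$ is a mixture of the laws $\mathcal L_i(o)$. The triangle inequality through $\mathcal L_i(\emptyset)$, followed by convexity, gives

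$$\mathbb E\iota_i\le4\,\mathbb E\big[(b_i+\sigma)\,\mathsf H^2(\mathcal L_i(o_i^t),\mathcal L_i(\emptyset))\big].$$

By convexity again, the right side can only increase if both laws are also conditioned on the hidden angles. Given these angles, the rows outside $\mathcal N$ are independent Poisson processes, and the samples of the rows in $\mathcal N$ act as fixed maps. So Lemma 3 applies. For the term with $b_i$, use $b_i\le\mathbf 1\{N_i\ge h\}$ and $j=h$. For the term with $\sigma\le\lambda^{h-1}$, use $j=1$. We obtain

$$\sum_{i\notin\mathcal N}\mathbb E\iota_i\le CM\lambda^{h-1},$$

and (14) completes the proof of (13).

**5. Sum over scales.** By (11)–(13), the intervals of length $l$ contribute a squared norm of at most

$$C\,\frac\tau l\,\delta(l)M=CM\,\frac\tau N\,\lambda^{h-1}\min\{1,N/l\}.$$

The term $U_0$ obeys the same bound with $l=1$. Over powers of two, $\sum_l\min\{1,N/l\}^{1/2}\le C\log(2N)$. Minkowski's inequality bounds (9) by

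$$C\theta^2M\,\frac\tau N\,\lambda^{h-1}\log^2(2N).$$

Together with (10), this proves Proposition 1. ∎

### Part 3: Lower bounds

Let $k\ge2$ and $h=k-1$, so that $\Gamma<\Gamma_h$.

**1. The reward process.** Fix integers $K>h$ and $Q\ge3$. Let $\mathbb T_Q$ be the set of $Q$ equally spaced angles $2\pi n/Q$. The scaled Fejér kernel

$$\Psi(x):=\frac1Q\sum_{|n|\le Q-2}\Big(1-\frac{|n|}{Q-1}\Big)\cos(nx)$$

is nonnegative. Put $\chi=1-1/(Q-1)$. Summing over the grid shows that, for all real $x,x'$,

$$\sum_{\eta\in\mathbb T_Q}\Psi(\eta-x)=1,\qquad\sum_{\eta\in\mathbb T_Q}\Psi(\eta-x)\cos(\eta+x')=\chi\cos(x+x').\tag{15}$$

Take $C_0\ge KQ$, and split $N=r\lfloor S/(KQr)\rfloor\asymp S$ rows into $r$ equal groups. The states are the triples $(i,j,\eta)$ with $i\le N$, level $0\le j<K$ and $\eta\in\mathbb T_Q$. Let $\mu(i,j,\eta)=p_j/(NQ)$, where the numbers $p_j=p_0\rho^j$ sum to one. The dynamics are as follows.

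- If $j>h$, move to $(i,j-1,\eta)$.
- If $1\le j\le h$, move to $(i,j-1,\eta')$ with probability $\Psi(\eta'-\eta-a_{ij})$.
- If $j=0$, receive a reward $\pm1$ with mean $\theta\cos(\eta-\sum_na_{in}+\omega_{g(i)})$, and move to a uniform state of level $K-1$.

All other rewards are zero. The kernels between levels are doubly stochastic, so $\mu P\le\rho\mu$. Using (15), one checks that the Bellman equation is solved by

$$V(i,j,\eta)=\theta\gamma^j\chi^{\min\{j,h\}}\cos\Big(\eta-\sum_{j<n\le h}a_{in}+\omega_{g(i)}\Big).$$

Let the $g$-th feature be $\mathbf 1\{g(i)=g,\ j\ge h\}\,\gamma^j\cos\eta$, normalized in $L^2(\mu)$. Neither $\mu$ nor the features depend on $(a,\omega)$. Assumptions 1–4 hold once $B\ge B_0$, where $B_0$ depends only on $\gamma,\rho,K,Q$.

Define

$$A_0=\frac{p_0}2\sum_{j<h}(q\chi^2)^j,\qquad A_1=\frac{p_0}2\chi^{2h}\sum_{h\le j<K}q^j.$$

Then

$$\|V\|^2=\theta^2(A_0+A_1),\qquad(\Pi_{\mathcal Y}V)_g=\theta\sqrt{A_1/r}\,\cos\omega_g,\qquad\epsilon_y^2=\theta^2\Big(A_0+\frac{A_1}r\sum_g\sin^2\omega_g\Big).$$

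As $K,Q\to\infty$, the ratio $(A_0+A_1)/A_0$ tends to $\Gamma_h>\Gamma$. We can therefore fix $K$, $Q$ and $\zeta\in(0,1)$, depending only on $(\gamma,\rho,\Gamma)$, so that

$$c_0:=A_0+A_1-\Gamma(A_0+\zeta A_1)>0.$$

**2. The Bayes risk.** Draw the hidden angles uniformly. Draw each $\omega_g$ independently, uniformly from the circle with probability $\zeta$ and uniformly from $\{0,\pi\}$ otherwise.

A transition can be simulated from one sample of the phase problem and independent randomness. Fix that randomness and the seed of the algorithm. The bounds below are uniform in both. Proposition 1 gives $\sum_g\mathsf F_g(\omega)\le C\theta^2n_k\log^2S$. The best output is the posterior mean of $\Pi_{\mathcal Y}V$, so

$$\mathbb E\big[\|\hat y-V\|^2-\Gamma\epsilon_y^2\big]\ge\theta^2\Big(c_0-\frac{A_1}r\sum_g\mathbb E\big(\mathbb E[\cos\omega_g\mid W_T]\big)^2\Big).\tag{16}$$

Let $\omega'$ be $\omega$ with $\pi$ added to coordinate $g$. This map preserves the prior. Conditioning also on the unordered pair $\{\omega,\omega'\}$ gives

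$$\mathbb E\big(\mathbb E[\cos\omega_g\mid W_T]\big)^2\le\frac12\,\mathbb E\sum_w\frac{(P_\omega(w)-P_{\omega'}(w))^2}{P_\omega(w)+P_{\omega'}(w)}\le\mathbb E\,\mathsf H^2(P_\omega,P_{\omega'}).$$

Integrating the derivative of $\sqrt{P_\omega}$ and applying Cauchy–Schwarz gives

$$\mathsf H^2(P_\omega,P_{\omega'})\le\frac\pi4\int_0^{2\pi}\mathsf F_g\,d\omega_g.$$

The prior of $\omega_g$ dominates $\zeta/(2\pi)$ times Lebesgue measure. Hence

$$\sum_g\mathbb E\big(\mathbb E[\cos\omega_g\mid W_T]\big)^2\le\frac{\pi^2}{2\zeta}\,\mathbb E\sum_g\mathsf F_g(\omega).\tag{17}$$

Choose $\theta^2=\min\{1/4,\ c\,r/(n_k\log^2S)\}$ with $c$ small. Then (16) is at least $c_0\theta^2/2$, which proves (b) for $k\ge2$.

**3. The remaining cases.** For $k=1$, take $r\lfloor S/r\rfloor$ absorbing states in $r$ equal groups, with uniform $\mu$ and normalized group indicators as features. Let the rewards be $\pm1$ with mean $\theta\cos\omega_g$, where $\omega$ is uniform. Then $\epsilon_y=0$, and the Bayes risk is at least

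$$\frac{\theta^2}{(1-\gamma)^2}\Big(\frac12-\frac1r\sum_g\mathbb E\big(\mathbb E[\cos\omega_g\mid W_T]\big)^2\Big).$$

Even the full sample has $\sum_g\mathsf F_g\le\frac43\theta^2T$. Inequality (17) with $\zeta=1$ and $\theta^2=\min\{1/4,cr/T\}$ proves (b).

Finally, $\mathcal R(1)\ge\mathcal R(\Gamma_2)$, which gives the lower bound in (c).

**Conclusion.** Part 1 establishes (a) and the upper bound in (c). Parts 2 and 3 establish (b) and the lower bound in (c). ∎
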